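# A Three-Fifths Law for Two-Point Bandits in Gradually Evolving Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization in $\mathbb R^n$ with two-point bandit feedback. The losses are fixed in advance, are $\lambda$-smooth on a feasible set of radius $R$, and have deviation (gradient variation) at most $D$. Treating $\lambda$ and $R$ as constants, Chiang, Lee and Lu (2013) obtained regret $O(n^{3/2}\sqrt D)$ for linear losses and $O(n^2\sqrt{D+\ln T})$ for convex ones. We ask for the best bound that depends only on $n,\lambda,R,D$, and not on the horizon $T$ or the size of the gradients. Let $\kappa=\lambda R/\sqrt{nD}$. We give an algorithm, tuned with knowledge of $\lambda$, $D$ and $T$, whose expected regret is

$$O\big(n^{3/2}R\sqrt D\,(1+\kappa)^{3/5}\big).$$

We prove that this is optimal up to an absolute constant on the Euclidean ball whenever $T\ge n^2$ and $\kappa\le n^{5/6}$. Over this range, the optimal regret grows from $n^{3/2}R\sqrt D$ to $n^2R\sqrt D$. The lower bound also holds for $H$-strongly convex losses with $H\le\min\{\lambda/2,\sqrt D/(8R)\}$, which covers all possible values of $H$ up to a constant factor.

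**Keywords:** Online Convex Optimization, Deviation, Two-Point Bandit, Lower Bound, Acceleration.

## 1. Introduction

In online convex optimization, a player acts for $T$ rounds in a convex set $\mathcal K\subseteq\mathbb R^n$ and is charged according to convex functions $f_1,\dots,f_T$. Her regret compares her total loss with that of the best single action. In the two-point bandit setting of Agarwal et al. (2010), she submits two actions per round, pays their average loss, and sees only the two loss values. For Lipschitz losses, the optimal regret is of order $\sqrt T$ when gradients are observed (Zinkevich, 2003) and $\sqrt{nT}$ with two points (Duchi et al., 2015; Shamir, 2017).

Better guarantees are possible when the losses change slowly. Chiang et al. (2012) measured the change by the deviation

$$\sum_{t=1}^T\max_{x\in\mathcal K}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2,\qquad f_0=0. \tag{1}$$

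Suppose that the deviation is at most $D$, the losses are $\lambda$-smooth, and $\mathcal K$ has radius $R$. Then their method has regret $O(R\sqrt D+\lambda R^2)$ with one gradient per round.

Chiang, Lee and Lu (2013) carried this over to two-point feedback. They proved bounds of $O(n^{3/2}R\sqrt D)$ for linear losses and, for constant $\lambda$ and $R$, of $O(n^2\sqrt{D+\ln T})$ for convex losses. Neither bound involves the size $G$ of the gradients. Yu et al. (2026) sharpened the convex case. For $R=1$, and without knowledge of $D$, their analysis gives

$$O\big(n^{3/2}\sqrt{D\ln n}+n^{3/2}\lambda\sqrt{\ln(nT)}\big), \tag{2}$$

which is the best published bound we know of. Both papers also have bounds for $H$-strongly convex losses, which are logarithmic in $D$ but carry a factor $G^2/H$. Wang et al. (2026) give related bounds in terms of the error of a gradient predictor. In the other direction, the bound of Duchi et al. (2015) yields only $\Omega(R\sqrt{nD})$.

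Our goal is the best guarantee that depends on $n,\lambda,R,D$ alone. It turns out to be governed by the ratio $\kappa=\lambda R/\sqrt{nD}$. We achieve expected regret

$$O\big(n^{3/2}R\sqrt D\,(1+\kappa)^{3/5}\big)=O\big(n^{3/2}R\sqrt D+n^{6/5}\lambda^{3/5}R^{8/5}D^{1/5}\big). \tag{3}$$

This has no logarithms, is sublinear in $\lambda$, and vanishes as $D\to0$. By the weighted arithmetic–geometric mean inequality, it is always $O(n^{3/2}R\sqrt D+n\lambda R^2)$.

Our main result is that on the ball, for $T\ge n^2$, every randomized player can be forced to have expected regret

$$\Omega\big(n^{3/2}R\sqrt D\,\min\{(1+\kappa)^{3/5},\sqrt n\}\big). \tag{4}$$

The two bounds match for $\kappa\le n^{5/6}$. Thus, among bounds free of $G$ and $T$, the linear bound of Chiang et al. (2013) is optimal. In high dimension it extends to convex losses exactly when $\kappa=O(1)$, and their coefficient $n^2$ becomes necessary at $\kappa=n^{5/6}$. For example, when $R=D=1$ and $\lambda=n$, bound (2) is about $n^{5/2}$, while the optimal regret is $\Theta(n^{9/5})$. The bound (4) persists for $H$-strongly convex losses with $H\le\min\{\lambda/2,\sqrt D/(8R)\}$.

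The difficulty in proving (4) is that hard functions are steep, and introducing a steep function quickly uses up the deviation. We therefore separate the steep part from the part that creates regret. The adversary first raises a wall around a hidden ellipsoid, very slowly. It then adds a weak pull toward one of many targets on the ellipsoid. This is cheap in deviation, but it gives the player a long time to study the wall. So we must show that the targets are hard to reach even after preprocessing. We do so by rewinding the player to the end of the first phase once for every target. A player with small regret would then reach almost all targets with $n^2/4$ scalar measurements of a random matrix, which we show is impossible.

Wishart matrices were used for query lower bounds by Braverman et al. (2020). The work closest to our argument is that of Dorn et al. (2026), who show that minimizing one fixed smooth function to accuracy $\varepsilon$ needs $\Omega(n\min\{n,\sqrt{\lambda R^2/\varepsilon}\})$ exact values. Their proof already uses the posterior of a Wishart matrix on an affine slice and an exact trace identity for it. We prove the form we need as Lemma 11. Our algorithm uses acceleration (Nesterov, 1983) in a three-sequence form close to those of Lan (2012) and Allen-Zhu and Orecchia (2017). It runs inside an inexact proximal loop, a design familiar from stochastic optimization (Wang et al., 2017).

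Three restrictions should be kept in mind. First, our algorithm is tuned with $D$, as are the linear and convex algorithms of Chiang et al. (2013). Second, we do not determine the optimal regret for $\kappa\gg n^{5/6}$. Third, our hard sequences have gradients of order up to $\sqrt{nD}(1+\kappa)^{3/5}$. They do not rule out better bounds under a promise of smaller gradients, or bounds with additional terms in $G$.

## 2. Preliminaries

Write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and let $\|z\|_M^2=z^\top Mz$. Let $\mathbb B$ be the unit ball, $\mathbf e_1,\dots,\mathbf e_n$ the standard basis, and $\mathcal P_{\mathcal X}$ the projection onto a closed convex set $\mathcal X$. All constants hidden by $O$, $\Omega$ and $\Theta$ from here on are absolute.

The feasible set is compact and convex, with $r\mathbb B\subseteq\mathcal K\subseteq R\mathbb B$ for some $r>0$. The losses are convex, are fixed before play begins, and have $\lambda$-Lipschitz gradients on $\mathcal K$. Let $D_t$ be the $t$-th term of (1). We assume $\sum_tD_t\le D$, where $D>0$. This already bounds all gradients by $\sqrt{TD}$, and we assume no other bound on them. A function $f$ is $H$-strongly convex if $f-\frac H2\|\cdot\|^2$ is convex.

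In round $t$ the player chooses $w_t,w_t'\in\mathcal K$, as measurable functions of a random seed and her past observations. She then observes $f_t(w_t)$ and $f_t(w'_t)$. Her regret against $\pi\in\mathcal K$ is

$$\sum_{t=1}^T\Big(\tfrac12f_t(w_t)+\tfrac12f_t(w_t')-f_t(\pi)\Big),$$

and her regret is the maximum of this over $\pi$. She may know all the parameters, including $T$.

We use two standard facts. The first is the optimality condition of a projection (see Chiang et al., 2013, Proposition 18).

**Proposition 1** *If $z'=\mathcal P_{\mathcal X}(z-\eta g)$ with $\eta>0$, then for all $v\in\mathcal X$,*

$$\langle g,z'-v\rangle\le\tfrac1{2\eta}\big(\|v-z\|^2-\|v-z'\|^2-\|z'-z\|^2\big).$$

For the second, let $\mathcal W(n,d)$ be the law of $W^\top W$, where $W$ is a $d\times n$ matrix of independent standard Gaussians. Parts (a) and (b) are in Muirhead (1982, Section 3.2), and part (c) is in Davidson and Szarek (2001, Theorem II.13).

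**Proposition 2** *Let $M\sim\mathcal W(n,d)$ with $d\ge n+2$.*

*(a) $M$ has density proportional to $\det(M)^{(d-n-1)/2}e^{-\operatorname{tr}M/2}$ on the positive definite matrices, and $\mathbb E[M^{-1}]=I/(d-n-1)$.*

*(b) A principal $q\times q$ submatrix of $M$ has law $\mathcal W(q,d)$. The inverse of a principal $q\times q$ submatrix of $M^{-1}$ has law $\mathcal W(q,d-n+q)$.*

*(c) For $s>0$, with probability at least $1-2e^{-s^2/2}$, all eigenvalues of $M^{1/2}$ lie in $[\sqrt d-\sqrt n-s,\ \sqrt d+\sqrt n+s]$.*

## 3. Epoch Algorithm

Algorithm 1 estimates a gradient by staying at one point for $n$ rounds and measuring the coordinates in random order. We call this a sweep. An epoch consists of $J=16m$ sweeps, which drive an accelerated method on the loss plus $\frac\mu2\|x-a_k\|^2$. The anchor $a_k$ moves once per epoch by gradient descent. A larger $m$ handles more curvature, but gives the losses more time to drift.

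---

**Algorithm 1** EPOCH algorithm

Parameters: an integer $m\ge2$, a number $\mu>0$ with $\lambda+\mu\le\mu m^2$, and $\delta\in(0,r)$.

Let $J=16m$, $\mathcal X=(1-\delta/r)\mathcal K$, and $a_1=b_1=\mathbf 0$.

In epoch $k$, set $y_0=z_0=b_k$, and for $j=1,\dots,J$:

1. Let $x_j=(my_{j-1}+z_{j-1})/(m+1)$.
2. Match the next $n$ rounds to the coordinates by a fresh uniformly random bijection $t\mapsto i_t$. In round $t$, play $w_t=x_j+\delta\mathbf e_{i_t}$ and $w_t'=x_j-\delta\mathbf e_{i_t}$.
3. Summing over these rounds, let $g_j=\sum_t\frac{f_t(w_t)-f_t(w'_t)}{2\delta}\mathbf e_{i_t}$.
4. Let $z_j=\mathcal P_{\mathcal X}\big(z_{j-1}-\frac{g_j+\mu(x_j-a_k)}{\mu m}\big)$ and $y_j=x_j+\frac{z_j-z_{j-1}}m$.

At the end of the epoch, set $b_{k+1}=\frac1J\sum_jx_j$ and $a_{k+1}=\mathcal P_{\mathcal X}\big(a_k-\frac1{88\mu m}\sum_jg_j\big)$.

---

We may assume that $T$ is a multiple of $nJ$. Otherwise the player first simulates some rounds with zero loss, which changes neither the deviation nor the regret.

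To check feasibility, let $s_0=b_k$ and $s_j=(ms_{j-1}+z_{j-1})/(m+1)$. By induction,

$$x_j=\frac{2z_{j-1}+(m-1)s_{j-1}}{m+1},\qquad y_j=\frac{z_j+(m-1)s_j}{m}.$$

So $x_j$ and $y_j$ are convex combinations of $z_0,\dots,z_j\in\mathcal X$. The actions lie in $\mathcal X+\delta\mathbb B\subseteq\mathcal K$.

Let $F_k=f_{(k-1)nJ}$ be the last loss before epoch $k$, and let $\sigma_k$ be the sum of $\sqrt{D_t}$ over that epoch. Every loss in the epoch satisfies $\|\nabla f_t-\nabla F_k\|\le\sigma_k$ on $\mathcal K$. By the Cauchy–Schwarz inequality,

$$\sum_k\sigma_k^2\le16nmD. \tag{5}$$

Let $\phi_k(x)=F_k(x)+\frac\mu2\|x-a_k\|^2$ and $\phi_k^*=\min_{\mathcal X}\phi_k$. The analysis uses four quantities:

$$A_k=m\big(\phi_k(b_k)-\phi_k^*\big),\qquad A_k'=m\big(\phi_k(b_{k+1})-\phi_k^*\big),$$

$$B_k=\mu m\|a_{k+1}-a_k\|^2,\qquad S_k=\frac1{\mu m}\Big(\sum_{j=1}^J\|g_j-\nabla F_k(x_j)\|\Big)^2.$$

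The player pays for every point she queries, so a guarantee for the last iterate of an epoch would not be enough. The next lemma, proved in Appendix A, controls all the query points with equal weights.

**Lemma 3** *For every outcome of epoch $k$, we have $A_k'\le A_k/4+S_k/8$, and for all $v\in\mathcal X$,*

$$\sum_{j=1}^J\langle g_j,x_j-v\rangle\le8\mu m\|v-a_k\|^2+9A_k+5S_k.$$

Its first part shows that the gaps $A_k$ contract, except for the drift of the losses and of the anchor. This gives the following, proved in Appendix B.

**Lemma 4** $\sum_kA_k\le\sum_k\big(S_k/2+4m\sigma_k^2/\mu+4B_k\big)$.

Fix $u\in\mathcal X$. Proposition 1, applied to the update of the anchor, gives

$$\Big\langle\sum_jg_j,\,a_{k+1}-u\Big\rangle\le44\mu m\big(\|u-a_k\|^2-\|u-a_{k+1}\|^2\big)-44B_k.$$

Add Lemma 3 with $v=a_{k+1}$, sum over the epochs, and apply Lemma 4. The coefficient of $B_k$ is $8+36-44=0$, so

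$$\sum_k\sum_j\langle g_j,x_j-u\rangle\le44\mu mR^2+\sum_k\big(10S_k+36m\sigma_k^2/\mu\big). \tag{6}$$

It remains to account for the sampling, which we do in Appendix C. In this section, $o(1)$ denotes a term that tends to zero as $\delta\to0$, uniformly over the admissible loss sequences.

**Lemma 5** *Let $\pi$ be a best fixed action and $u=(1-\delta/r)\pi$. The expected regret is at most $n\,\mathbb E\big[\sum_k\sum_j\langle g_j,x_j-u\rangle\big]+o(1)$. Moreover, $\mathbb E[S_k]\le256m\sigma_k^2/\mu+o(1)$.*

Together with (5) and (6), this bounds the expected regret by

$$O\big(n\mu mR^2+n^2m^2D/\mu\big)+o(1).$$

Choose $m=\max\{2,\lceil(2\kappa)^{2/5}\rceil\}$ and $\mu=\sqrt{nmD}/R$. Then $\mu m^2\ge2\lambda$ and $\mu m^2\ge2\mu$, so these parameters are allowed. For small enough $\delta$ the bound is $O((nm)^{3/2}R\sqrt D)$, which proves the following.

**Theorem 6** *For $\lambda$-smooth convex losses of deviation at most $D$, Algorithm 1 with the above parameters has expected regret $O\big(n^{3/2}R\sqrt D\,(1+\kappa)^{3/5}\big)$.*

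## 4. Linear Loss Functions

We now turn to lower bounds, and take $\mathcal K=R\mathbb B$ for the rest of the paper. Our linear and convex hard sequences will each have a common minimizer $\pi$. Such a sequence can be extended to any longer horizon by repeating its last loss. This adds no deviation and does not decrease the regret against $\pi$.

For linear losses, it suffices to increase the loss along a random direction for less time than the player needs to find that direction.

**Lemma 7** *Let $L=\lceil n/8\rceil$. For every player there are $L$ linear losses, with deviation $D$ and a common minimizer, on which her expected regret is at least $\frac14L^{3/2}R\sqrt D$.*

**Proof** Let $v$ be a uniformly random unit vector and $f_t(x)=t\sqrt{D/L}\,\langle v,x\rangle$. The deviation is $D$, and $-Rv$ minimizes every loss.

Fix the player's seed. For each action, reveal the coordinate of $v$ along one new orthonormal direction, chosen so that the action lies in the span of the directions revealed so far. These coordinates determine her observations. By rotation invariance, given $q$ revealed coordinates, the rest of $v$ is uniform on a centered sphere in the orthogonal complement. Hence the revealed coordinates are distributed as the first $q$ coordinates of $v$, and the conditional mean $\bar v$ of $v$ satisfies $\mathbb E\|\bar v\|^2=q/n$.

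Before round $t\le L$ we have $q=2(t-1)\le n/4$. So each action $w$ of that round has $\mathbb E\langle v,w\rangle\ge-R\,\mathbb E\|\bar v\|\ge-R/2$. Averaged over $v$, the expected regret is at least $\frac R2\sqrt{D/L}\sum_{t\le L}t\ge\frac14L^{3/2}R\sqrt D$. Some fixed $v$ achieves this. ■

Combining this with the upper bound of Chiang et al. (2013, Theorem 10) gives the following.

**Theorem 8** *For $\mathcal K=R\mathbb B$ and $T\ge n$, the minimax expected regret over linear losses of deviation at most $D$ is $\Theta(n^{3/2}R\sqrt D)$.*

## 5. Convex Loss Functions

We first work on the unit ball and rescale afterwards. Let $\nu$ be an integer, and set

$$n^{2/3}\le\nu\le n/1000,\qquad m=n/\nu,\qquad p=50\nu,\qquad\alpha=10^{-9}. \tag{7}$$

Thus $1000\le m\le n^{1/3}$, and here $m$ need not be an integer. In this section, $o(1)$ refers to $n\to\infty$, uniformly in $\nu$.

Draw $M\sim\mathcal W(n,n+\nu+1)$. Partition it into blocks according to the first $p$ and the last $n-p$ coordinates. Let $\Sigma=M_{11}-M_{12}M_{22}^{-1}M_{21}$, which is the inverse of the leading $p\times p$ block of $M^{-1}$. For $i\le p$, define

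$$\omega_i=1/(M^{-1})_{ii},\qquad u_i=\omega_iM^{-1}\mathbf e_i.$$

The vectors $u_i$ are the targets. Since $Mu_i=\omega_i\mathbf e_i$ and the $i$-th entry of $u_i$ is $1$, we have

$$\|u_i\|_M^2=\omega_i,\qquad\|z-u_i\|_M^2=\|z\|_M^2-\omega_i\quad\text{whenever }z_i=1. \tag{8}$$

Call $M$ *good* if

$$\frac{\nu^2}{16n}I\preceq M\preceq5nI,\qquad\frac{\nu^2}{16p}I\preceq\Sigma\preceq5pI,\qquad|\omega_i-\nu|\le\alpha\nu\ \text{ for all }i\le p.$$

The following consequence of Proposition 2 is proved in Appendix D.

**Lemma 9** *$M$ is good with probability $1-o(1)$.*

We now define the losses. Let $\psi(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-1/2$ for $s\ge1$. Let $\Lambda$ be the diagonal matrix whose first $p$ diagonal entries are $41$ and whose remaining ones are $41\sqrt m$. The wall and the pulls are

$$P(x)=\psi\Big(\frac{\|\Lambda x\|_M}{\sqrt\nu}-1-\alpha\Big),\qquad Q_i(x)=\psi(1-41x_i).$$

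Let $T_0=\lfloor nm^3/16\rfloor$ and $L=\lfloor nm/1600\rfloor$. The sequence indexed by $(M,i)$ is

$$f_t=\frac t{T_0}P\quad(1\le t\le T_0),\qquad f_{T_0+t}=P+\min\Big\{\frac tL,1\Big\}Q_i\quad(1\le t\le2L). \tag{9}$$

The wall is about $m$ times steeper than the pull and is introduced about $m^2$ times more slowly, so the two cost the same order of deviation. The wall also vanishes on a whole ellipsoid, so the long first phase costs the comparator nothing. Appendix E verifies these properties.

**Lemma 10** *If $M$ is good, the losses (9) are nonnegative, convex and $(2\cdot10^4m^2)$-smooth. They have gradients of norm at most $141m$ and deviation at most $4\cdot10^6/(nm)$. They all vanish at $\Lambda^{-1}u_i$, which lies in $\mathbb B$.*

Every value of these losses can be computed from one *query* $z\mapsto z^\top Mz$. Consider any randomized procedure that makes at most $n^2/4$ adaptive queries. Its transcript consists of its seed, queries and answers. Given the transcript, let $M'$ be an independent draw from the conditional law of $M$. Then $M'$ has the same unconditional law as $M$ and gives the same answers to the queries that were made. The next lemma, proved in Appendix F, says that the two matrices must still be far apart.

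**Lemma 11** $\mathbb E\big[\operatorname{tr}(M^{-1}M')\big]\ge m^2\nu/2$.

Say that target $i$ is *reached* if the procedure makes a query $z$ with $z_i\neq0$ and

$$z^\top Mz\le(1+10\alpha)\,\nu z_i^2.$$

Let $U$ be the number of targets that are not reached. Our key lemma shows that reaching nearly all of them would contradict Lemma 11.

**Lemma 12** *For large enough $n$, every procedure making at most $n^2/4$ queries has $\mathbb E[U]\ge10^{-7}p$.*

**Proof** Let $V$ consist of the first $p$ columns of $M^{-1}$, which are the vectors $u_i/\omega_i$. The block inversion formula reads

$$M^{-1}=V\Sigma V^\top+\begin{pmatrix}0&0\\0&M_{22}^{-1}\end{pmatrix}.$$

Suppose first that $M$ and $M'$ are both good. Then $\|\Sigma\|/\omega_i^2\le6p/\nu^2=300/\nu$, and so

$$\operatorname{tr}(M^{-1}M')\le\frac{300}\nu\sum_{i\le p}\|u_i\|_{M'}^2+5n\operatorname{tr}(M_{22}^{-1}). \tag{10}$$

We also have $M'\preceq5nI\preceq80m^2M$. Hence every target satisfies $\|u_i\|_{M'}^2\le160m^2\nu$.

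A reached target satisfies a much better bound. Rescale the query that reaches it so that $z_i=1$. Both matrices give the same answer to this query, so $\|z\|_{M'}^2=\|z\|_M^2\le2\nu$. By (8), $\|z-u_i\|_M^2\le11\alpha\nu$. Therefore

$$\|u_i\|_{M'}^2\le2\|z\|_{M'}^2+160m^2\|z-u_i\|_M^2\le4\nu+1760\alpha m^2\nu.$$

Since $p=50\nu$, the first term of (10) is at most

$$15000\,m^2\nu\Big(\frac4{m^2}+1760\alpha+\frac{160U}p\Big)\le m^2\nu\Big(0.09+2.4\cdot10^6\,\frac Up\Big).$$

By Proposition 2, $\mathbb E\operatorname{tr}(M_{22}^{-1})=(n-p)/(\nu+p)\le n/p$. So the second term of (10) has expectation at most $5n^2/p=0.1\,m^2\nu$.

If $M$ or $M'$ is not good, we use $\operatorname{tr}(M^{-1}M')\le\|M'\|\operatorname{tr}(M^{-1})$. By Proposition 2(c), the $L^4$ norm of $\|M'\|$ is $O(n)$. Each diagonal entry of $M^{-1}$ is the reciprocal of a $\chi^2_{\nu+2}$ variable, so its fourth moment is $1/(\nu(\nu-2)(\nu-4)(\nu-6))$. Thus the $L^4$ norm of $\operatorname{tr}(M^{-1})$ is $O(n/\nu)$. By Hölder's inequality and Lemma 9, this case contributes $o(1)\cdot n^2/\nu=o(1)\cdot m^2\nu$ to the expectation.

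Comparing with Lemma 11 gives

$$\tfrac12\le0.19+2.4\cdot10^6\,\mathbb E[U]/p+o(1),$$

and the claim follows. ■

We now apply this to a player by rewinding her.

**Lemma 13** *There are absolute constants $c\in(0,1]$ and $n_0$ such that the following holds for $n\ge n_0$ and $m$ as in (7). For every player on $R\mathbb B$ there is a sequence of at most $nm^3$ convex losses with deviation at most $D$, smoothness at most $10m^{5/2}\sqrt{nD}/R$, and a common minimizer, on which her expected regret is at least $c\,(nm)^{3/2}R\sqrt D$.*

**Proof** Start with a player on the unit ball. The first $T_0$ losses in (9) do not depend on $i$. Simulate the player on them once and save her state. Then, for each $i\le p$, continue from the saved state through the remaining $2L$ losses of sequence $(M,i)$. An action $x$ needs only the query $z=\Lambda x$, so the total number of queries is

$$2T_0+4Lp\le n^2/8+n^2/8.$$

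Thus Lemma 12 applies. Note that branch $i$ is exactly the player's run on the sequence $(M,i)$, which does not depend on her actions.

Suppose that in one of the last $L$ rounds of branch $i$ she plays an action $x$ with loss less than $\alpha^2/2=\psi(\alpha)$. Then $z=\Lambda x$ satisfies $\|z\|_M<(1+2\alpha)\sqrt\nu$ and $z_i>1-\alpha$. Since $(1+2\alpha)^2/(1-\alpha)^2\le1+10\alpha$, target $i$ is reached.

When $M$ is good, Lemma 10 shows that her regret $\mathrm{Reg}_i$ in branch $i$ equals her total loss. It is therefore nonnegative, and it is at least $L\alpha^2/2$ if target $i$ is not reached. Hence

$$\mathbb E\Big[\mathbf 1\{M\text{ good}\}\,\frac1p\sum_{i\le p}\mathrm{Reg}_i\Big]\ge\frac{L\alpha^2}2\Big(\frac{\mathbb E[U]}p-\Pr[M\text{ not good}]\Big)=\Omega(nm).$$

So for some fixed good $M$ and some $i$, her expected regret is $\Omega(nm)$.

To pass to $R\mathbb B$, replace each $f_t(x)$ by $\beta f_t(x/R)$ with $\beta=R\sqrt{nmD}/2000$, and rescale the player accordingly. This multiplies the regret by $\beta$, the deviation by $\beta^2/R^2$, and the smoothness by $\beta/R^2$. The stated bounds now follow from Lemma 10. ■

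It remains to choose $m$. Let

$$m^*=\min\big\{(\kappa/10)^{2/5},\ (c^2n)^{1/3}\big\}, \tag{11}$$

where the factor $c^2$ is included for use in Section 6. If $m^*<\max\{2000,n_0\}$, then $\min\{(1+\kappa)^{3/5},\sqrt n\}=O(1)$, and Lemma 7 already gives (4). Otherwise, let $\nu=\lceil n/m^*\rceil$. Then $n\ge n_0$, the conditions (7) hold, and $m^*/2\le m\le m^*$. The sequence of Lemma 13 is $\lambda$-smooth because $10m^{5/2}\le\kappa$, and its length is at most $n^2$. We have proved our main theorem.

**Theorem 14** *Let $\mathcal K=R\mathbb B$, $T\ge n^2$, $\lambda\ge0$ and $D>0$. For every player there is a fixed sequence of $\lambda$-smooth convex losses of deviation at most $D$ on which her expected regret is*

$$\Omega\big(n^{3/2}R\sqrt D\,\min\{(1+\kappa)^{3/5},\sqrt n\}\big).$$

*In particular, if $\lambda R\le n^{4/3}\sqrt D$, the minimax expected regret is*

$$\Theta\big(n^{3/2}R\sqrt D+n^{6/5}\lambda^{3/5}R^{8/5}D^{1/5}\big).$$

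## 6. Strongly Convex Loss Functions

Suppose now that every loss must be $H$-strongly convex. This forces $H\le\lambda$. It also forces $H\le\sqrt D/R$, because the gradients of $f_1$ at two antipodal points of the ball differ by at least $2HR$, and each has norm at most $\sqrt D$. We show that the lower bound survives whenever

$$0<H\le\min\Big\{\frac\lambda2,\ \frac{\sqrt D}{8R}\Big\}. \tag{12}$$

The reason is that our hard sequences end before this much curvature can accumulate.

Given a player, form a second player who adds $\frac H2\|x\|^2$ to the value observed at each action $x$ and passes the result to the first. Apply the construction of Section 5 to the second player, with parameters $\lambda/2$ and $D/4$. These give the same $\kappa$. We obtain losses $f_1,\dots,f_{T'}$ from Lemma 7 or Lemma 13, with a common minimizer $\pi$. Give the original player the losses

$$\tilde f_t(x)=\begin{cases}f_t(x)+\frac H2\|x\|^2,&t\le T',\\[2pt] f_{T'}(x)+\frac H2\|x-\pi\|^2,&t>T'.\end{cases}$$

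They are $H$-strongly convex and $\lambda$-smooth. The gradient of the added quadratic changes only in rounds $1$ and $T'+1$, each time by at most $HR$. By Minkowski's inequality, the deviation is at most $(\sqrt D/2+\sqrt2HR)^2\le D$.

During the first $T'$ rounds the two players choose the same actions. After that, $\pi$ minimizes every loss. So the original player's regret against $\pi$ is smaller than the second player's by at most

$$HR^2T'/2\le R\sqrt D\,T'/16.$$

If the sequence came from Lemma 7, then $T'=\lceil n/8\rceil$ and the second player's expected regret is at least $\frac18(T')^{3/2}R\sqrt D$. If it came from Lemma 13, that regret is at least $\frac c2(nm)^{3/2}R\sqrt D$, while (11) gives $T'\le nm^3\le c\,(nm)^{3/2}$. In both cases at least half of the lower bound remains.

**Theorem 15** *Let $\mathcal K=R\mathbb B$ and $T\ge n^2$, and let $H$ satisfy (12). Then both conclusions of Theorem 14 hold for $H$-strongly convex, $\lambda$-smooth losses of deviation at most $D$.*

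## Appendix A. Proof of Lemma 3

Drop the index $k$, and write $b'=b_{k+1}$. The function $\phi$ is $\mu$-strongly convex and $\mu m^2$-smooth. Its minimizer $x^*$ over $\mathcal X$ therefore satisfies

$$\tfrac{\mu m}2\|b-x^*\|^2\le A,\qquad\tfrac{\mu m}2\|b'-x^*\|^2\le A'. \tag{13}$$

Let $\xi_j=g_j-\nabla F(x_j)$ and $\Xi=\sum_j\|\xi_j\|$, so that $S=\Xi^2/(\mu m)$. Step 4 uses the vector $h_j=g_j+\mu(x_j-a)=\nabla\phi(x_j)+\xi_j$. By Proposition 1,

$$\langle h_j,z_j-v\rangle\le\tfrac{\mu m}2\big(\|v-z_{j-1}\|^2-\|v-z_j\|^2-\|z_j-z_{j-1}\|^2\big).$$

Steps 1 and 4 give $x_j-z_j=m(y_{j-1}-x_j)+m(x_j-y_j)$. Apply convexity to the first part and smoothness to the second. Since $y_j-x_j=(z_j-z_{j-1})/m$, we get

$$\langle\nabla\phi(x_j),x_j-z_j\rangle\le m\big(\phi(y_{j-1})-\phi(y_j)\big)+\tfrac{\mu m}2\|z_j-z_{j-1}\|^2.$$

Add the two inequalities and sum over $j\le l$. As $y_l\in\mathcal X$, for every $0\le l\le J$ and $v\in\mathcal X$ we obtain

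$$\sum_{j\le l}\big(\langle\nabla\phi(x_j),x_j-v\rangle+\langle\xi_j,z_j-v\rangle\big)\le A+\tfrac{\mu m}2\big(\|v-b\|^2-\|v-z_l\|^2\big). \tag{14}$$

Let $\rho=\max_{0\le j\le J}\|z_j-x^*\|$. Taking $v=x^*$ and using convexity and (13) gives

$$\sum_{j\le l}\big(\phi(x_j)-\phi^*\big)+\tfrac{\mu m}2\|z_l-x^*\|^2\le2A+\Xi\rho. \tag{15}$$

In particular $\frac{\mu m}2\rho^2\le2A+\Xi\rho$. Therefore

$$\Xi\rho\le\tfrac{\mu m}4\rho^2+S\le A+\tfrac12\Xi\rho+S,$$

so $\Xi\rho\le2A+2S$. Now (15) with $l=J=16m$ and Jensen's inequality give $16A'\le4A+2S$. This is the first claim.

Each $x_j$ is a convex combination of $z_0,\dots,z_j$, so $\|x_j-z_j\|\le2\rho$. Adding $\sum_j\langle\xi_j,x_j-z_j\rangle\le2\Xi\rho$ to (14) with $l=J$ gives

$$\sum_j\langle h_j,x_j-v\rangle\le5A+4S+\tfrac{\mu m}2\|v-b\|^2.$$

Next, $2\langle x_j-a,x_j-v\rangle\ge\|x_j-v\|^2-\|v-a\|^2$, and $\sum_j\|x_j-v\|^2\ge J\|b'-v\|^2$. Hence

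$$\sum_j\langle g_j,x_j-v\rangle\le5A+4S+8\mu m\|v-a\|^2+\tfrac{\mu m}2\|v-b\|^2-8\mu m\|v-b'\|^2.$$

Finally, write $v-b=(v-b')+(b'-x^*)+(x^*-b)$. By (13),

$$\tfrac{\mu m}2\|v-b\|^2\le\tfrac{3\mu m}2\|v-b'\|^2+3A'+3A.$$

The first claim gives $3A'\le A+S$, and the second claim follows.

## Appendix B. Proof of Lemma 4

Let $x^*$ minimize $\phi_k$ over $\mathcal X$. On $\mathcal X$, the function $\phi_{k+1}-\phi_k$ is $\gamma$-Lipschitz with $\gamma=\sigma_k+\mu\|a_{k+1}-a_k\|$. For any $x\in\mathcal X$, strong convexity gives

$$\gamma\|x-x^*\|\le\frac{\gamma^2}{2\mu}+\frac\mu2\|x-x^*\|^2\le\frac{\gamma^2}{2\mu}+\phi_k(x)-\phi_k^*.$$

Apply this to $b_{k+1}$ and to an arbitrary $v\in\mathcal X$. Then

$$\begin{aligned}\phi_{k+1}(b_{k+1})-\phi_{k+1}(v)&\le\phi_k(b_{k+1})-\phi_k(v)+\gamma\|b_{k+1}-x^*\|+\gamma\|v-x^*\|\\&\le2\big(\phi_k(b_{k+1})-\phi_k^*\big)+\gamma^2/\mu.\end{aligned}$$

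By Lemma 3, it follows that

$$A_{k+1}\le2A_k'+m\gamma^2/\mu\le A_k/2+S_k/4+2m\sigma_k^2/\mu+2B_k.$$

Since $F_1=0$ and $a_1=b_1$, we have $A_1=0$. Summing over $k$ and rearranging proves the lemma.

## Appendix C. Proof of Lemma 5

Condition on the history before sweep $j$ of epoch $k$, which fixes $x_j$. All sums over $t$ below range over this sweep. Let $\tilde g_j=\sum_t\nabla_{i_t}f_t(x_j)\,\mathbf e_{i_t}$, where $\nabla_i$ is the $i$-th partial derivative. The mean value theorem and smoothness give $\|g_j-\tilde g_j\|\le\sqrt n\,\lambda\delta$.

The losses are fixed, each $i_t$ is uniform, and each coordinate occurs exactly once. Therefore

$$\mathbb E[\tilde g_j]=\frac1n\sum_t\nabla f_t(x_j),\qquad\mathbb E\|\tilde g_j-\nabla F_k(x_j)\|^2=\frac1n\sum_t\|\nabla f_t(x_j)-\nabla F_k(x_j)\|^2\le\sigma_k^2.$$

The second relation and the Cauchy–Schwarz inequality give $\mathbb E[S_k]\le J^2\sigma_k^2/(\mu m)+o(1)$, which is the second claim. The first relation and convexity give

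$$\sum_t\big(f_t(x_j)-f_t(u)\big)\le n\,\mathbb E\langle g_j,x_j-u\rangle+2n^{3/2}\lambda\delta R.$$

Replacing $x_j$ by the two actions, and $u$ by $\pi$, changes the regret of a round by at most $\sqrt{TD}\,(1+R/r)\,\delta$. Taking expectations and summing over the sweeps proves the first claim.

## Appendix D. Proof of Lemma 9

By Proposition 2(b), $M$ and $\Sigma$ have law $\mathcal W(q,q+\nu+1)$ with $q=n$ and $q=p$, respectively. In both cases $\nu\le q/50$. With $s=\nu/(12\sqrt q)$, we have

$$\sqrt{q+\nu+1}-\sqrt q-s\ge\frac\nu{3\sqrt q}-s=\frac\nu{4\sqrt q},\qquad\sqrt{q+\nu+1}+\sqrt q+s\le\sqrt{5q}.$$

By Proposition 2(c), each of the two spectral conditions fails with probability at most $2e^{-\nu^2/(288q)}\le2e^{-n^{1/3}/288}$.

Each $\omega_i$ has law $\mathcal W(1,\nu+2)$. For large $n$, Proposition 2(c) with $s=\alpha\sqrt\nu/4$ shows that $|\omega_i-\nu|>\alpha\nu$ has probability at most $2e^{-\alpha^2\nu/32}$. Since $p\le n$ and $\nu\ge n^{2/3}$, a union bound completes the proof.

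## Appendix E. Proof of Lemma 10

The function $\Psi(y)=\psi(\|y\|-1-\alpha)$ is nonnegative and convex. Its gradient is $h(\|y\|)\,y/\|y\|$, where $h(s)=\psi'(s-1-\alpha)$ is $1$-Lipschitz and satisfies $0\le h(s)\le\min\{s,1\}$ for $s\ge0$. For unit vectors $v,v'$ and $s,s'\ge0$,

$$\begin{aligned}\|h(s)v-h(s')v'\|^2&=(h(s)-h(s'))^2+h(s)h(s')\|v-v'\|^2\\&\le(s-s')^2+ss'\|v-v'\|^2=\|sv-s'v'\|^2.\end{aligned}$$

So $\Psi$ is $1$-smooth and $1$-Lipschitz.

We have $P(x)=\Psi(\Gamma x)$ with $\Gamma=\nu^{-1/2}M^{1/2}\Lambda$, and $\|\Gamma\|\le\sqrt{5m}\cdot41\sqrt m\le100m$. Thus $P$ is $100m$-Lipschitz and $10^4m^2$-smooth. Each $Q_i$ is nonnegative, convex, $41$-Lipschitz and $41^2$-smooth. This gives the bounds on the gradients and the smoothness. Since $T_0\ge nm^3/20$ and $L\ge nm/2000$, the deviation is at most

$$\frac{10^4m^2}{T_0}+\frac{41^2}L\le\frac{4\cdot10^6}{nm}.$$

Let $\pi=\Lambda^{-1}u_i$. Then $41\pi_i=1$ and $\|\Lambda\pi\|_M^2=\omega_i\le(1+\alpha)\nu$, so $P(\pi)=Q_i(\pi)=0$.

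It remains to bound $\|\pi\|$. Let $\bar u$ consist of the first $p$ entries of $u_i$. Since $\Sigma$ is a Schur complement of $M$, we have $\bar u^\top\Sigma\bar u\le\|u_i\|_M^2\le2\nu$. The lower bounds on $\Sigma$ and $M$ now give $\|\bar u\|^2\le32p/\nu=1600$ and $\|u_i\|^2\le32m$. Therefore

$$\|\pi\|^2\le\frac{\|\bar u\|^2+\|u_i\|^2/m}{41^2}\le\frac{1632}{1681}<1.$$

## Appendix F. Proof of Lemma 11

On the space of symmetric matrices, let $\varrho(M)=\det(M)^{\nu/2}e^{-\operatorname{tr}M/2}$ when $M$ is positive definite, and let $\varrho(M)=0$ otherwise. By Proposition 2(a), this is the density of $M$ up to normalization.

Fix the seed. We claim that, for almost every transcript, the conditional law of $M$ has density proportional to $\varrho$ on the affine subspace $E$ of matrices consistent with the answers. This follows by induction on the number of queries. Given the transcript so far, the next query is a fixed linear functional of $M$. If it is constant on the current subspace, it reveals nothing. Otherwise its level sets are parallel hyperplanes of that subspace, and Fubini's theorem gives the claim for the next transcript. The final subspace has dimension

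$$q\ge n(n+1)/2-n^2/4\ge n^2/4.$$

Condition on the transcript, and let $\bar M\in E$ be the conditional mean of $M$. The vector field $M\mapsto M-\bar M$ is tangent to $E$ and has divergence $q$ there. Since $\nu>2$, the function $\varrho$ is continuously differentiable, including at the boundary of the positive definite cone. Both $\varrho$ and its gradient decay exponentially. So the divergence of $\varrho(M)(M-\bar M)$ integrates to zero over $E$, which gives

$$0=q+\mathbb E\operatorname{tr}\Big(\big(\tfrac\nu2M^{-1}-\tfrac12I\big)(M-\bar M)\Big)=q+\frac\nu2\Big(n-\mathbb E\operatorname{tr}(M^{-1}\bar M)\Big).$$

Given the transcript, $M'$ is independent of $M$ and has mean $\bar M$. The conditional expectation of $\operatorname{tr}(M^{-1}M')$ is therefore

$$n+\frac{2q}\nu\ge\frac{n^2}{2\nu}=\frac{m^2\nu}2.$$

Averaging over transcripts proves the lemma.
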